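\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Zo}{Z_{\mathrm{ord}}}
\newcommand{\Zs}{Z_{\mathrm{str}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}

\title{Conditional Lower Bounds and a Separation of Priors\\ for Exact Bayesian Structure Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under an order modular prior, the exact posterior probabilities of all edges in a Bayesian network on $n$ nodes can be computed in $O^*(2^n)$ time. Under the standard structure modular prior, every known exact algorithm has a larger base. Here we show that this gap cannot be closed unless Ryser's algorithm for the permanent can be improved exponentially. That is, for an explicit constant $\eps>0$, computing structure modular edge posteriors with unrestricted in-degree in $O^*(2^{(1+\eps)n})$ time gives a randomized $O^*(2^{(1-\eps)N})$ algorithm for $N\times N$ integer permanents. The same holds for the \emph{multi-subset transform}, which conditionally settles whether that transform has a nearly linear-time algorithm. Further, we reduce the permanent to order modular structure discovery with in-degree two on $(1+\delta)N$ nodes, for every $\delta>0$. Under the same hypothesis, the known sequential and parallel dynamic programming algorithms therefore have the optimal base.
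\end{abstract}

\section{Introduction}

A Bayesian network describes the dependencies among $n$ variables by a directed acyclic graph (DAG). Data seldom single out one DAG, so in \emph{structure discovery} one averages over all DAGs and reports the posterior probability of each edge.

The cost of doing this exactly appears to depend on the prior. For an \emph{order modular} prior \citep{FK03}, dynamic programming (DP) over node subsets takes $O^*(2^n)$ time, with or without a bound on the in-degree \citep{KS04,K06}. Here $O^*$ hides polynomial factors. Such a prior weights each DAG by its number of topological orders, and so favors some DAGs over Markov equivalent ones. A \emph{structure modular} prior has no such bias. For it, \citet{TH09} gave an $O^*(3^n)$ algorithm. \citet{KR20} lowered the bound to $O(2.985^n)$ by speeding up an operation they called the multi-subset transform. They asked whether this transform can be computed in $O^*(2^n)$ operations, like the zeta transform, or is substantially harder.

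\citet{CTNA14} distributed the order modular DP over a hypercube of processors with nearly optimal parallel efficiency, and named the algorithm of Tian and He as a further candidate for their techniques. Parallel efficiency is measured against the best known sequential algorithm. It leaves open how much total work the problem needs. Is $2^n$ necessary when each node has only a few parents? And does removing the order bias have to cost exponentially more?

Existing hardness results answer neither question. Weighted counting of DAGs is \#P-hard \citep{HK23}, but this does not locate the base of the exponential. The exponential time hypothesis is no longer available either: preprints of OpenAI and Anthropic from October 2026 refute it, and \citet{G26} gives a short proof. Subexponential algorithms have followed for the traveling salesperson problem \citep{AMNW26} and for counting linear extensions \citep{T26}. Both are classical applications of DP over subsets, so one might expect structure discovery to be next.

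We compare structure discovery with the permanent. The formula of \citet{R63} computes an $N\times N$ permanent in $O^*(2^N)$ time. To our knowledge, the best unconditional bound is still of the form $2^{N-\Omega(\sqrt N)}$ \citep{L23}. We call the assumption that no base below $2$ is possible the \emph{permanent hypothesis}. It may turn out to be false. In particular, the asymptotic rank conjecture would give exponentially smaller arithmetic circuits for the permanent \citep{BKKN25}. Our reductions hold unconditionally.

In this paper we answer both questions under the permanent hypothesis. First, the order modular problem needs base $2$ already at in-degree two (Theorem~\ref{thm:order}). Second, and mainly, the structure modular problem with unrestricted in-degree needs a base \emph{strictly larger} than $2$ (Theorem~\ref{thm:main}). Thus, on the same table of $n2^{n-1}$ local scores, one prior admits an algorithm that is nearly linear in the input size and the other does not. We know of no earlier lower bound that separates the two priors.

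The second reduction must compute a permanent using networks with fewer nodes than the matrix has rows. To beat Ryser's formula, it suffices to sum a low-degree polynomial in slightly more than $n/2$ variables over $2^n$ weighted points in about $2^n$ time. A sum over DAGs can do this for points in $n$ coordinates, provided that their supports are distinct. A typical support has only $n/2$ elements, which falls just short. However, the choice of support carries $n$ further bits, and modulo a small prime $q$ these bits are worth about $n/\log q$ extra coordinates. We show that passing to small primes costs less than the extra coordinates gain.

Several ingredients come from earlier work. Reducing a permanent to many polynomial evaluations follows \citet{BKW19}. The passage to small primes is the multimodular method of \citet{KU11}, in the form with prime powers and Taylor expansion due to \citet{BGGKU22}. Our encoding of points resembles coding for memories with stuck cells \citep{KT74}, and its analysis uses the leftover hash argument of \citet{ILL89}.

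Section 2 defines the problems and shows how to recover normalizing constants from posteriors. Section 3 presents the two reductions and analyzes their running times. Section 4 discusses what remains open.

\section{Exact Bayesian Structure Discovery under Modular Priors}

Let $V$ be a set of $n$ nodes. We write a DAG as $G=(G_i)_{i\in V}$, where $G_i$ is the parent set of $i$. Logarithms are binary, $H$ is the binary entropy function, and $[n]=\{1,\dots,n\}$.

\subsection{Posteriors of Edges}

An instance lists a \emph{local score} $B_i(S)$ for every $i\in V$ and $S\subseteq V-\{i\}$ with $|S|\le d$. Larger parent sets have score zero, and $d=n-1$ means that the in-degree is unrestricted. The score is the product of a prior factor and a local marginal likelihood. As in the algorithms cited above, the prior factors are arbitrary. We take the scores to be nonnegative integers with $B_i(\emptyset)>0$. Their zeta transforms are
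\[
A_i(S)=\sum_{S'\subseteq S}B_i(S').
\]

The structure modular posterior of $G$ is proportional to $\prod_iB_i(G_i)$. The order modular posterior, with the uniform prior on orders, multiplies this weight by the number of linear orders consistent with $G$. The normalizing constants are
\begin{equation}\label{eq:Z}
\Zs=\sum_G\prod_{i\in V}B_i(G_i),\qquad
\Zo=\sum_{\prec}\prod_{i\in V}A_i(\{j:j\prec i\}).
\end{equation}
The task is to output the posterior probability of a given edge as a fraction. Unrolling the inclusion--exclusion recurrence of \citet{TH09}, which is Eq.~(2) of \citet{KR20}, gives
\begin{equation}\label{eq:layers}
\Zs=\sum_{(V_1,\dots,V_r)}(-1)^{|V|-r}\prod_{j=1}^r\ \prod_{i\in V_j}A_i(V_1\cup\dots\cup V_{j-1}),
\end{equation}
where the sum is over all ordered partitions of $V$ into nonempty layers.

\begin{definition}
A problem with size parameter $n$ \emph{has base $c$} if a bounded-error randomized algorithm solves it in $O^*(c^n)$ time, where $O^*$ hides a polynomial in $n$ and in the bit length of one input number. The \emph{permanent hypothesis} states that the permanent of an $N\times N$ integer matrix, with size parameter $N$, has no base $c<2$.
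\end{definition}

Our reductions make at most exponentially many calls to an assumed algorithm. Repeating each call polynomially often and taking the majority makes all answers correct with high probability, so we treat them as correct. Expected running times are turned into worst-case bounds by a cutoff.

\subsection{Computing Normalizing Constants from Posteriors}

The expressions in Eq.~(\ref{eq:Z}) also make sense for signed scores. The following lemma lets us use such scores.

\begin{lemma}\label{lem:signed}
Fix either prior and an in-degree bound $d$. The normalizing constant for signed integer scores can be computed from $n(n-1)$ edge posteriors of valid instances with the same $n$ and $d$. Their scores have polynomial bit length, and the extra time is $O^*(1)$ per listed score.
\end{lemma}

\begin{proof}
If the scores have absolute value at most $2^\beta$, the constant has absolute value at most $n!\,2^{n^2+\beta n}$. It suffices to find it modulo $\mu=2\,n!\,2^{n^2+\beta n}+1$. Replace every listed score by its representative in $\{1,\dots,\mu\}$.

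List the $n(n-1)$ possible edges. Let $Z_j$ be the normalizing constant after setting to zero the score of every parent set that uses one of the first $j$ edges. Each $Z_j$ is positive because of the empty graph. The posterior of edge $j$ in instance $j-1$ is $1-Z_j/Z_{j-1}$. The last constant is $\prod_iB_i(\emptyset)$, multiplied by $n!$ for the order modular prior. These values determine $Z_0$.
\end{proof}

\section{Reductions from the Permanent}

Let $M=(a_{ij})$ be an $N\times N$ integer matrix. Adding an identity block preserves the permanent, so we may assume that $N$ is a multiple of any fixed constant. Both reductions use the identity behind Ryser's formula. If $\Phi$ is a homogeneous polynomial of degree $t$ in $t$ variables, then
\begin{equation}\label{eq:sieve}
\sum_{x\in\{0,1\}^t}(-1)^{t-|x|}\,\Phi(x)=\text{the coefficient of }x_1\cdots x_t\text{ in }\Phi ,
\end{equation}
because every monomial that misses a variable cancels. Section 3.1 treats the order modular prior, which is the simpler case. Section 3.2 treats the structure modular prior.

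\subsection{Order Modular Prior}

Ryser's formula sums over $N$ bits, and we cannot afford a node for each. Instead we store the bits in the relative order of a few auxiliary nodes.

\begin{theorem}\label{thm:order}
If order modular edge posteriors with in-degree $d=2$ have base $c\ge1$, then the permanent has base $c'$ for every $c'>c$.
\end{theorem}

\begin{proof}
Fix a constant $\Delta$ and let $N=t\Delta$. Index the columns by pairs $(j,r)\in[t]\times[\Delta]$, and write $\mathbf a_{i,j}=(a_{i,(j,r)})_{r\in[\Delta]}$. We use $N$ row nodes, $t$ clock nodes $c_1,\dots,c_t$, and $t$ selector nodes $s_1,\dots,s_t$. Selector $s_l$ has a \emph{type} $\xi_l\in\{0,1\}^\Delta$.

Let $\chi_u$ indicate that $u\in S$. Put $\chi_{c_0}=1$ and $I_j=\chi_{c_{j-1}}-\chi_{c_j}$. With indeterminates $\sigma$ and $\tau$, define
\begin{align*}
A_{c_j}(S)&=\chi_{c_{j-1}}\Big(\sum_{l=1}^t\chi_{s_l}-j+1\Big),\qquad
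A_{s_l}(S)=\sum_{j=1}^t\sigma^jI_j,\\
A_i(S)&=\sum_{j=1}^t\tau^jI_j\sum_{l=1}^t\chi_{s_l}\langle\mathbf a_{i,j},\xi_l\rangle\qquad(i\in[N]).
\end{align*}
Each is a multilinear polynomial of degree at most two in the indicators of other nodes. Its coefficients are therefore signed local scores with $d=2$. By Lemma~\ref{lem:signed} and interpolation, we obtain $\Zo$ as a polynomial in $\sigma,\tau$ in $O^*(c^{N+2t})$ time.

Consider an order with nonzero weight. The clocks appear in the order $c_1,\dots,c_t$. So $I_j$ indicates that the current node lies in \emph{interval} $j$, after $c_{j-1}$ and before $c_j$. Every row and every selector lies in one of these intervals. Let $n_j$ count the selectors before $c_j$, with $n_0=0$. We have $n_j\ge n_{j-1}$ and $n_j\ne j-1$, so $n_j\ge j$ by induction. Hence the $j$th selector to appear lies in an interval of index at most $j$. The exponent of $\sigma$ thus equals $t(t+1)/2$ exactly when every interval holds one selector. In that case all clock factors equal $1$.

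It follows that the coefficient of $\sigma^{t(t+1)/2}$ is
\[
\sum_{\pi}\Phi(\xi_{\pi(1)},\dots,\xi_{\pi(t)}),
\]
where $\pi$ ranges over the permutations of $[t]$. Here $\Phi(y_1,\dots,y_t)$ sums the product of the row factors over all ways of inserting the rows into an alternating sequence of selectors and clocks in which the $l$th selector has type $y_l$. It is a homogeneous polynomial of degree $N$ in the $N$ entries $y_{l,r}$.

There are at most $(t+1)^{2^\Delta}$ multisets of types, which is polynomial in $N$. For each multiset, divide the coefficient above by the product of the factorials of the multiplicities, and multiply it by $(-1)^{N-\sum_l|\xi_l|}$. By Eq.~(\ref{eq:sieve}), the sum of the results is the coefficient of $\prod_{l,r}y_{l,r}$ in $\Phi$.

In a term of this coefficient, row $i$ lies in some interval $j(i)$ and picks an entry $y_{l,r}$ of a preceding selector, so $l\le j(i)$. It contributes $\tau^{j(i)}a_{i,(j(i),r)}$, and each entry is picked once. The exponent of $\tau$ is therefore at least $\Delta t(t+1)/2$, with equality exactly when $l=j(i)$ for every row. In that case the choices form a bijection from rows to columns. The $\Delta$ rows assigned to $j$ stand, in any order, between the $j$th selector and $c_j$. So the coefficient of $\tau^{\Delta t(t+1)/2}$ is $(\Delta!)^t\per M$.

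The total time is $O^*(c^{(1+2/\Delta)N})$, and $\Delta$ is arbitrary.
\end{proof}

\subsection{Structure Modular Prior}

We fix the following constants, which we have not tried to optimize:
\[
\eps=2^{-100},\qquad \zeta=2^{-13},\qquad b=2^{40},\qquad v=(\tfrac12+\zeta)b .
\]
In this section $n$ is a positive multiple of $2^{70}$, our networks have $n+3$ nodes, and
\[
k=2^{-70}n,\qquad h=n/b,\qquad m=hv=(\tfrac12+\zeta)n .
\]

\begin{definition}
An \emph{evaluation sum} is an expression $\sum_{x\in X}c_xP(y_x)$ with $|X|\le2^n$, where $P$ is an explicitly given multilinear polynomial of degree at most $k$ in $m$ variables. The $c_x$ are its \emph{weights} and the $y_x$ are its \emph{points}.
\end{definition}

Sections 3.2.1--3.2.4 compute evaluation sums by calls to $\Zs$. Sections 3.2.5 and 3.2.6 compute the permanent from evaluation sums.

\subsubsection{Points with Distinct Supports}

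We begin with the case that a sum over DAGs handles directly. The \emph{support} of a vector is the set of its nonzero coordinates.

\begin{lemma}\label{lem:layers}
Let $q$ be a constant and let $\Gamma(w)=\sum_{R\subseteq[n]}g_R\prod_{e\in R}w_e$ have integer coefficients. Let $w_x\in\{0,1,\dots,q\}^n$ be vectors with pairwise distinct supports, and let $c_x$ be integers. Then $\sum_xc_x\Gamma(w_x)$ can be computed from $O(n^2)$ values of $\Zs$ with signed scores on $n+3$ nodes, in $O^*(2^n)$ extra time.
\end{lemma}

\begin{proof}
The nodes are $[n]$ and three markers $s_1,s_2,s_3$. Fix $0\le\ell\le u\le n$. Let $A_i(S)=0$ except in the following cases, where $L,U\subseteq[n]$ and $e\in[n]-S$.
\begin{enumerate}
\item If $S=\emptyset$, then $A_{s_1}(S)=A_e(S)=1$.
\item If $S=L\cup\{s_1\}$, $|L|=\ell$, and $[n]-L$ is the support of $w_x$, then
\[
A_{s_2}(S)=c_x\prod_{e\in[n]-L}w_{x,e},\qquad A_e(S)=q!/w_{x,e}.
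\]
\item If $S=U\cup\{s_1,s_2\}$ and $|U|=u$, then $A_{s_3}(S)=g_{[n]-U}$ and $A_e(S)=1$.
\end{enumerate}
Fast M\"obius inversion gives integer scores $B_i$ with these zeta transforms in $O^*(2^n)$ time.

In a nonzero term of Eq.~(\ref{eq:layers}), the set preceding each layer falls under one of the three cases. Each case fixes $|S|$, so it occurs at most once. The marker $s_j$ forces case $j$ to occur. The layers are therefore
\[
L\cup\{s_1\},\qquad (U-L)\cup\{s_2\},\qquad R\cup\{s_3\},\qquad\text{where }R=[n]-U .
\]
The term equals $(-1)^n(q!)^{u-\ell}c_x\,g_R\prod_{e\in R}w_{x,e}$. Divide $\Zs$ by $(-1)^n(q!)^{u-\ell}$ and sum over $\ell$ and $u$. Every pair $(x,R)$ with $R$ inside the support of $w_x$ is counted once, and all other pairs contribute zero to the desired sum.
\end{proof}

\subsubsection{Encoding Points modulo a Small Prime}

The next lemma writes $v>b/2$ residues into $b$ coordinates, while keeping the support almost uniform over all $2^b$ subsets.

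\begin{lemma}\label{lem:code}
For every prime $q\in(2^{1023},2^{1024}]$ there are a $v\times b$ integer matrix $F$ and a randomized encoder from $y\in\F_q^v$ to $w\in\{0,1,\dots,q\}^b$ such that
\begin{enumerate}
\item $Fw\equiv y\pmod q$ always holds, and
\item for uniform $y$, each $T\subseteq[b]$ is the support of $w$ with probability at most $(1+2^{-1000})2^{-b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal T$ consist of the subsets of $[b]$ of size at least $(\frac12-\zeta)b$. By Hoeffding's inequality, $|\mathcal T|\ge(1-e^{-2^{15}})2^b$. Draw $T_0$ uniformly from $\mathcal T$, and draw $z\in\F_q^b$ uniformly among the vectors with support $T_0$. The largest probability $\rho$ of a value of $z$ satisfies
\[
q^v\rho\le q^v\,2^{1-b}(q-1)^{-(1/2-\zeta)b}
\le2^{1-b}\Big(\frac q{q-1}\Big)^{b/2}q^{2\zeta b}\le2^{1-b/2},
\]
since each of the last two factors in the third expression is at most $2^{b/4}$.

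For $F\in\F_q^{v\times b}$, let $\nu$ be the distribution of $Fz$, and let $\theta$ be its total variation distance from uniform. A uniformly random $F$ sends two distinct vectors to the same image with probability $q^{-v}$. Hence $\mathbb E_F\sum_y(\nu(y)-q^{-v})^2\le\rho$, and the Cauchy--Schwarz inequality gives
\[
\mathbb E_F\,\theta\le\tfrac12\sqrt{q^v\rho}\le2^{-b/4}.
\]
Also, any fixed $v$ columns of $F$ are dependent with probability at most $1/(q-1)$. By Markov's inequality, some $F$ has $\theta\le4\cdot2^{-b/4}$ and is such that at least half of its sets of $v$ columns are bases. Fix this $F$ and lift it to the integers.

Given $y$, the encoder chooses a set $T$ as follows. With probability $\min\{1,q^v\nu(y)\}$, it draws $T$ from the distribution of $T_0$ conditioned on $Fz=y$. Otherwise it takes a uniformly random basis. In both cases $y$ is a combination of the columns in $T$. The encoder writes the coefficients as integers in $\{1,\dots,q\}$ and puts zeros elsewhere. This gives the first property, and the support is exactly $T$.

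Let $y$ be uniform. The first branch outputs a given $T$ with probability at most
\[
\sum_y\nu(y)\Pr(T_0=T\mid Fz=y)\le1/|\mathcal T| .
\]
The second branch is taken with probability $\theta$. Since $\binom bv\ge2^{bH(v/b)}/(b+1)\ge2^{7b/8}$, it outputs a given $T$ with probability at most $2\theta/\binom bv\le8\cdot2^{-b/8}2^{-b}$. The sum of these two bounds is less than $(1+2^{-1000})2^{-b}$.
\end{proof}

All objects in Lemma~\ref{lem:code} have constant size. So $F$ is found in constant time, and the encoder runs in constant expected time.

\subsubsection{Passing to Small Primes}

An evaluation sum has \emph{range $C$} if its weights and coefficients are integers in $[0,C^k]$ and the coordinates of its points are integers in $[0,C)$. The next lemma adapts the method of \citet{BGGKU22} to a single weighted sum.

\begin{lemma}\label{lem:range}
Let $\Sigma=\sum_xc_xP(y_x)$ have range $C$, and let $C'\ge\max\{\log^2C,\,2^{1024}\}$. For each prime $q\in(C'/2,C']$, let integer vectors $y_x^{(q)}\equiv y_x\pmod q$ be given. Then $\Sigma$ can be computed from at most $C'\,2^{n(C')^{-1/4}}$ evaluation sums, with $O^*(2^n)$ extra time per sum if $C'$ is polynomially bounded. Each of these sums uses the points $y_x^{(q)}$ for one $q$. Its weights and coefficients lie in $[0,(C')^k]$, and its monomials divide monomials of $P$.
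\end{lemma}

\begin{proof}
We have $0\le\Sigma\le2^{2n}C^{3k}\le2^{3n\sqrt{C'}}$. Chebyshev's function satisfies $t(1-1/\ln t)<\vartheta(t)<1.02\,t$ for $t\ge41$ \citep{RS62}. So the primes in $(C'/2,C']$ have product at least $2^{C'/2}$. Put $r=\lfloor6n/\sqrt{C'}\rfloor+1$, and note that $r\le k$. By the Chinese remainder theorem, the residues of $\Sigma$ modulo the powers $q^r$ determine $\Sigma$.

For $D\subseteq[m]$, let $\partial_DP$ be the derivative of $P$ in the variables of $D$. Since $P$ is multilinear and $q$ divides every coordinate of $y_x-y_x^{(q)}$, Taylor's formula gives
\[
\Sigma\equiv\sum_{|D|<r}\ \sum_x\Big(c_x\prod_{j\in D}\big(y_{x,j}-y^{(q)}_{x,j}\big)\Big)\,(\partial_DP)\big(y_x^{(q)}\big)\pmod{q^r}.
\]
Reduce the weights and coefficients of each inner sum modulo $q^r\le(C')^k$. The number of sets $D$ is at most $2^{nH(6/\sqrt{C'})}\le2^{n(C')^{-1/4}}$, and there are at most $C'$ primes.
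\end{proof}

\subsubsection{Computing Evaluation Sums}

We now combine the three lemmas.

\begin{theorem}\label{thm:eval}
Suppose that $\Zs$, with signed scores and unrestricted in-degree, has base $2^{1+\eps}$. Let $p>2^n$ be prime. Then an evaluation sum over $\F_p$, any two of whose points differ in every coordinate, can be computed in expected time $O^*(2^{(1+5\eps)n})$.
\end{theorem}

\begin{proof}
\emph{Splitting the polynomial.}
Consider a partition of the $m$ variables into $h$ blocks of size $v$. Call a monomial \emph{transversal} if it has at most one variable from each block. For a uniformly random partition, a given monomial of $P$ is transversal with probability at least
\[
\prod_{i=0}^{k-1}\frac{m-iv}{m-i}\ge(1-k/h)^k\ge2^{-2k^2/h}=2^{-2\eps n}.
\]
Draw partitions until every monomial is transversal for one of them, and assign each monomial to the first such partition. This splits $P$ into $O(n2^{2\eps n})$ polynomials in expectation. It remains to handle, in expected time $O^*(2^{(1+3\eps)n})$, one polynomial all of whose monomials are transversal.

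\emph{Choosing the ranges.}
Put $C_0=p$ and $C_{i+1}=\max\{\lceil\log C_i\rceil^2,2^{4096}\}$, until we first reach $C_{s-1}=2^{4096}$. Then put $C_s=2^{1024}$. Each consecutive pair meets the condition of Lemma~\ref{lem:range}. Since $C_{s-2}>2^{4096}$ and $C_i\ge C_{i+1}^2$ for $i\le s-3$, we have
\begin{equation}\label{eq:tower}
\sum_{i=1}^sC_i^{-1/4}\le\eps,\qquad
\sum_{i=0}^{s-1}C_i^{-1}\le3\cdot2^{-4096},\qquad
\Pi:=\prod_{i=1}^sC_i\le C_1^4=O^*(1).
\end{equation}
A \emph{chain} is a sequence of primes $(q_1,\dots,q_s)$ with $q_i\in(C_i/2,C_i]$. There are at most $\Pi$ chains. Put $K=\lceil4\Pi\,2^{\eps n}\rceil$.

\emph{One round.}
We process the indices $x$ in rounds. In each round, draw $\alpha_j\in\F_p-\{0\}$ and $\gamma_j\in\F_p$ uniformly and independently, and put $y'_{x,j}=\alpha_jy_{x,j}+\gamma_j$. The inverse substitution turns $P$ into a polynomial $P'$ with $P'(y'_x)=P(y_x)$, whose monomials are still transversal. Lift everything to integers in $[0,p)$.

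For every chain and every remaining $x$, reduce $y'_x$ successively modulo $q_1,\dots,q_s$. Encode the $h$ blocks of the result independently by Lemma~\ref{lem:code}, obtaining $w_x\in\{0,\dots,q_s\}^n$. Call $x$ \emph{crowded} if, for some chain, at least $K$ other remaining indices receive the same support as $x$. The round computes the contribution of the indices that are not crowded and removes them.

This contribution is the residue modulo $p$ of an evaluation sum of range $C_0$. Apply Lemma~\ref{lem:range} recursively with $C'=C_1,\dots,C_s$. In the first $s-1$ steps, use the least nonnegative residues as the new points, so that the new sums have range $C'$. In the last step, use the points $Fw_x$, with $F$ applied to each block. By Eq.~(\ref{eq:tower}), we obtain at most $\Pi\,2^{\eps n}$ sums of the form
\[
\sum_xc''_x\,P''(Fw_x).
\]

Every monomial of $P''$ is transversal, and different blocks use disjoint coordinates of $w$. Hence $\Gamma(w)=P''(Fw)$ is multilinear. Expanding it produces at most $2^{nH(k/n)}b^k\le2^n$ terms. For each chain, the indices that are not crowded split into at most $K$ batches with distinct supports inside each batch. Lemma~\ref{lem:layers} handles a batch in $O^*(2^{(1+\eps)n})$ time. The round therefore takes $O^*(2^{(1+3\eps)n})$ expected time.

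\emph{The number of rounds.}
Suppose a nonnegative random integer has a nonincreasing probability mass function $f$. Its residue modulo $q$ again has a nonincreasing mass function, and the largest value of that function is
\[
f(0)+\sum_{j\ge1}f(jq)\le f(0)+1/q .
\]
The inequality holds because $f(jq)$ is at most the average of $f$ over $((j-1)q,jq]$. Thus, after a uniform element of $[0,p)$ is reduced along a chain, each value has probability at most
\[
\frac1p+\sum_{i=1}^s\frac1{q_i}\le\frac1{q_s}+6\cdot2^{-4096}\le\frac{1+2^{-3000}}{q_s}.
\]
By Lemma~\ref{lem:code}, a uniform vector in $\F_p^m$ receives any given support with probability at most
\[
(1+2^{-3000})^m(1+2^{-1000})^h\,2^{-n}\le2^{-n+\eps n}.
\]

For $x\ne\tilde x$, the pair $(y'_{x,j},y'_{\tilde x,j})$ is uniform over the pairs of distinct residues, independently for each $j$. So any event has at most $(p/(p-1))^m\le2$ times the probability it would have for two independent uniform vectors. For a fixed chain, the expected number of other indices that share the support of $x$ is therefore at most $2\cdot2^{\eps n}$. By Markov's inequality and a union bound over the chains, $x$ is crowded with probability at most $1/2$. This holds whichever indices remain, so the expected number of rounds is $O(n)$.
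\end{proof}

\subsubsection{Overall Algorithm}

Let $g=2^{12}$. Pad $M$ so that $N=n+k$ and $2g+1$ divides $k$. Then $2g+1$ also divides $N$. Let $Q$ be the set of the last $k$ rows, and write
\[
u_j(x)=\sum_{i=1}^nx_ia_{ij}\qquad\text{for }x\in\{0,1\}^n .
\]

We first make each $u_j$ injective. Replace $a_{ij}$ by $a_{ij}+\tau2^i$ for all $i\le n$. The permanent becomes a polynomial in $\tau$ of degree at most $n$, so its values at $n+1$ consecutive integers $\tau>N\max|a_{ij}|$ determine $\per M$. For each such $\tau$, every $u_j$ is injective, and in particular $u_j(x)\ne0$ for $x\ne0$. From now on, $M$ denotes one of these modified matrices. Choose a prime $p$ of polynomial bit length that exceeds both $2^n$ and $2\,N!\max|a_{ij}|^N$. This takes expected polynomial time. The maps $u_j$ remain injective modulo $p$, and the residue of $\per M$ determines its value. We work in $\F_p$.

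Write $M_{S,R}$ for the submatrix with rows $S$ and columns $R$. Expanding along the rows in $Q$ and applying Eq.~(\ref{eq:sieve}) to the other rows gives
\begin{equation}\label{eq:partial}
\per M=\sum_{x\ne0}(-1)^{n-|x|}\sum_{R\subseteq[N],\,|R|=k}\per M_{Q,R}\prod_{j\notin R}u_j(x).
\end{equation}

Divide the columns into $2g+1$ groups of equal size. The \emph{profile} of $R$ lists how many of its columns lie in each group. There are polynomially many profiles. Fix one. Let $J$ be the union of $g$ groups with the smallest counts, let $J'$ consist of the other columns, and let $k'$ be the total count in $J$. With $\eta=1/(4g+2)$, we have
\begin{equation}\label{eq:split}
k'\le(\tfrac12-\eta)k,\qquad |J'|=(\tfrac12+\eta)N\le(\tfrac12+2^{-14})(1+2^{-70})n\le m .
\end{equation}
For $S\subseteq Q$ with $|S|=k'$, define
\[
E_S(x)=\sum_{R\subseteq J}\per M_{S,R}\prod_{j\in J-R}u_j(x),\qquad
P_S(y)=\sum_{R'\subseteq J'}\per M_{Q-S,R'}\prod_{j\in R'}y_j ,
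\]
where $R$ and $R'$ must have the prescribed counts in the groups of $J$ and $J'$, respectively. By Laplace expansion, the contribution of this profile to Eq.~(\ref{eq:partial}) is
\begin{equation}\label{eq:final}
\sum_{S\subseteq Q,\,|S|=k'}\ \sum_{x\ne0}\Big((-1)^{n-|x|}E_S(x)\prod_{j\in J'}u_j(x)\Big)\,
P_S\Big(\big(u_j(x)^{-1}\big)_{j\in J'}\Big).
\end{equation}
Extend the points to length $m$ by repeating a coordinate. Each inner sum is then an evaluation sum whose points differ pairwise in every coordinate. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}
\caption{Compute the permanent of a modified matrix from sums over DAGs}\label{alg}
\begin{algorithmic}[1]
\For{each profile}
\State Determine $J$, $J'$ and $k'$.
\State \textbf{for} all $x\ne0$: compute $E_S(x)$ for all $S\subseteq Q$ with $|S|=k'$.
\For{each $S\subseteq Q$ with $|S|=k'$}
\State Compute the coefficients of $P_S$.
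\State Compute the inner sum of Eq.~(\ref{eq:final}) by Theorem~\ref{thm:eval}.
\EndFor
\EndFor
\State \textbf{return} the sum of all results, lifted from $\F_p$ to $(-p/2,p/2)$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Time Complexity}

Let $\Lambda$ be the number of subsets of $Q$ of size at most $k'$. We have $2\eta^2k\ge7\eps n$, so Eq.~(\ref{eq:split}) and Hoeffding's inequality give
\[
\Lambda\le2^ke^{-2\eta^2k}\le2^{k-7\eps n}.
\]

For line 3, fix $x$ and multiply the polynomials $u_j(x)+\sum_{i\in Q}a_{ij}z_i$ over $j\in J$, one group after another. Keep only squarefree monomials of degree at most $k'$. At the end of each group, keep only the monomials whose degree is the sum of the counts prescribed so far. The final coefficient of $\prod_{i\in S}z_i$ is $E_S(x)$. At most $\Lambda$ coefficients are stored at any time, so line 3 takes $O^*(\Lambda2^n)$ time in all.

Line 5 computes at most $2^{nH(k/n)}$ permanents of order at most $k$. Ryser's formula does this within $O^*(2^n)$ time. Under the assumption of Theorem~\ref{thm:eval}, line 6 takes $O^*(2^{(1+5\eps)n})$ expected time. Both lines run at most $\Lambda$ times per profile. Since $N\le2n$, the total expected time is
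\[
O^*\big(2^{k-7\eps n}\,2^{(1+5\eps)n}\big)=O^*\big(2^{N-2\eps n}\big)\le O^*\big(2^{(1-\eps)N}\big).
\]

By Lemma~\ref{lem:signed}, an algorithm with base $2^{1+\eps}$ for edge posteriors supplies the assumption of Theorem~\ref{thm:eval}. So does such an algorithm for the multi-subset transform, which takes set functions $(f_i)_{i\in[n]}$ to
\[
T\longmapsto\sum_{S\subseteq T}\ \prod_{i\in T}f_i(S),\qquad T\subseteq[n].
\]
Indeed, \citet[proof of Theorem 2]{KR20} compute $\Zs$ from $n$ of these transforms on $n+1$ elements, with $O^*(2^n)$ further work. We have proved our main result.

\begin{theorem}\label{thm:main}
Let $\eps=2^{-100}$. If structure modular edge posteriors with unrestricted in-degree have base $2^{1+\eps}$, then the permanent has base $2^{1-\eps}$. The same conclusion holds if the multi-subset transform over the integers has base $2^{1+\eps}$.
\end{theorem}

The \emph{work} of a parallel algorithm is its running time multiplied by its number of processors. One processor can simulate it within a polynomial factor of its work. Theorems~\ref{thm:order} and~\ref{thm:main} therefore give the following.

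\begin{corollary}
Assume the permanent hypothesis. No sequential or parallel algorithm computes order modular edge posteriors with work $O^*(c^n)$ for any $c<2$, even for $d=2$. None computes structure modular edge posteriors with unrestricted in-degree with work $O^*(2^{(1+\eps)n})$.
\end{corollary}

\section{Discussions and Conclusions}

We have related the cost of exact structure discovery to the cost of the permanent. Under the permanent hypothesis, the algorithms of \citet{K06} and \citet{CTNA14} perform the optimal amount of work up to a subexponential factor. Under the same hypothesis, removing the order bias raises the base when the in-degree is unrestricted, and the multi-subset transform has no nearly linear-time algorithm.

The results have three limits. First, the separation is qualitative. Our $\eps$ is tiny, and the true base for the structure modular prior is not determined. Second, both reductions use arbitrary local scores and exact answers. They do not address constant additive error, or a particular score such as BDeu with a fixed prior.

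Third, Theorem~\ref{thm:main} uses large parent sets. For in-degree two, we can only show that a base below $2$ under the structure modular prior would give the same base for counting directed Hamiltonian paths. To see this, add a node $z$ to a digraph. Give score $1$ to every singleton parent set of $z$. For each original vertex, give score $1$ to the empty set and to each single in-neighbor, and score $-1$ to the same sets with $z$ added. All other scores are zero. The terms cancel unless every vertex is an ancestor of $z$, so $\Zs$ counts the Hamiltonian paths. Whether the two priors have different bases at some constant in-degree remains open.

\end{document}
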